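\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newtheorem{question}[thm]{Open Problem}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\def\e{\mathbb{E}}
\def\p{\mathbb{P}}
\def\BZ{\mathbb{Z}}
\def\BF{\mathbb{F}}
\def\dtv{d_{\rm TV}}
\def\bX{\mathbf{X}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\eps{\varepsilon}

\title[Rigidity of the countdown process]{Rigidity of the countdown process, with application to matrices over $\BF_p$ with exchangeable columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arratia and Earnest described the corank of a uniform random matrix over a finite field, as columns are added, by a countdown process. We let the columns be an arbitrary exchangeable sequence over a fixed prime field, with a growing number of columns to spare. If the time to reach full rank, recentered but not rescaled, converges in distribution, and the time spent at corank one has an exponential tail, then the limit is the same countdown process, up to an independent time shift. For such columns over $\BZ_p$ we obtain necessary and sufficient conditions for Cohen--Lenstra convergence of the cokernel, allowing any dependence within a column.
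\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sect intro}

Arratia and Earnest \cite{AE} followed the corank of a matrix over $\BF_q$ with $n$ rows, as independent uniform columns are added. Its limit as $n\to\infty$ is their \emph{countdown process} $\bX$, which descends from infinity and is delayed at height $i$ for $Z_i$ steps, where the $Z_i$ are independent and
\begin{equation}\label{quote AE}
\p(Z_i\ge k)=q^{-ik}.
\end{equation}
They used it to sharpen the bounds of Fulman and Goldstein \cite{FG}, and observed that the main effect of finite $n$ is to shift the path in time. We ask which \emph{other} limits can occur, if the columns are allowed an arbitrary law.

Over a fixed prime field, and under a tail condition, a time shift is all that can happen. Let the columns be i.i.d., or just exchangeable with a growing number to spare, and suppose that the hitting time of zero, after subtracting constants, converges in distribution. Theorem \ref{thm rigidity} shows that the corank process converges to $(X_{t-R})_{t\in\BZ}$, for some $R$ independent of $\bX$, if and only if the time spent at height one has an exponential tail in the limit. So a bound on the last delay, with any exponent, forces all the delays to be independent with the law \eqref{quote AE}. For such columns over $\BZ_p$, Theorem \ref{thm criterion} shows that convergence with no shift is equivalent to Cohen--Lenstra convergence of the cokernels, and also to convergence of a single number, the probability of nonsingularity mod $p$, to $\prod_{i\ge1}(1-p^{-i})$. Both rest on Theorem \ref{thm equi}, which concerns any measure on a finite abelian group that gives no proper subgroup mass above $1-\eps$. It says that many samples are unlikely to generate a subgroup of bounded index modulo which the measure is far from uniform.

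For matrices with independent entries, universality of the rank and the cokernel is well developed; see \cite{CRR,KK,Maples,Wood,NW}, and \cite{Lvov} for a version at the level of processes. Wood \cite[Open Problem 3.10]{WoodICM} asked about dependent entries. The closest general results known to us are those of Gorokhovsky \cite{Gor}, for independent blocks, and Rajagopal \cite{Raj}, for certain kinds of dependence within columns, both by the moment method, and the bounds of Alekseychuk \cite{Alek} in terms of Fourier coefficients. We need no product structure and no Fourier estimates, and our criterion covers laws for which the first moment is exponentially large (Example \ref{ex moment}). An equivalence between Cohen--Lenstra convergence and the limit of the nonsingularity probability was found by Jang, Kaplan, Lee and Yu \cite{JKLY} in a different model, Haar matrices with certain patterns of zeros.

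Several of these papers allow columns with different laws, or give rates of convergence; we do neither. We also do not know whether the tail condition in Theorem \ref{thm rigidity} is automatic.

\section{The countdown process and its time shifts}\label{sect countdown}

\subsection{Chains that have been running forever}

We recall the definition from \cite{AE}. Fix $x\in(0,1)$, let $Z_1,Z_2,\dots$ be independent with $\p(Z_i\ge k)=x^{ik}$ for $k\ge0$, and put
$$
S_k:=Z_1+\dots+Z_k,\quad S:=\sum_{i\ge1}Z_i,\quad g_k:=\prod_{i=1}^k(1-x^i),\quad g:=\prod_{i\ge1}(1-x^i).
$$
Then $S<\infty$ almost surely, and $\p(S=0)=g$. The countdown process $\bX=(X_t)_{t\in\BZ}$ is the nonincreasing path which first reaches height $i\ge0$ at time $-i+\sum_{k>i}Z_k$. It hits zero at time $S$. It is a Markov chain with transition probabilities
\begin{equation}\label{transition}
i\to i \ \text{ with probability } x^i,\qquad i\to i-1 \ \text{ with probability } 1-x^i .
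\end{equation}

\begin{proposition}\label{prop entrance}
Let $(W_t)_{t\in\BZ}$ be a Markov chain on $\{0,1,2,\dots\}$ with transition probabilities \eqref{transition}, which almost surely is not identically zero. Then $(W_t)$ has the law of $(X_{t-R})$, for an integer valued $R$ independent of $\bX$. The law of $R$ is determined by the law of the hitting time of zero.
\end{proposition}

\begin{proof}
For $i\ge1$ we have $\p(W_{t-s}=\dots=W_t=i)\le x^{is}$ for every $s$. Hence $W_t\to\infty$ as $t\to-\infty$, and the first time $\tau_i$ at height $i$ is finite for each $i\ge0$. Put $Z_i:=\tau_{i-1}-\tau_i-1$. By the Markov property, applied on each event $\{\tau_i=t\}$, the variables $Z_1,\dots,Z_i$ are independent with the geometric laws above, and are independent of $(\tau_k)_{k\ge i}$. Since $\sum Z_i<\infty$, the limit $R:=\lim_k(\tau_k+k)$ is finite. It is a function of $(\tau_k)_{k\ge i}$ for every $i$, so it is independent of $(Z_1,Z_2,\dots)$. Also $\tau_i=R-i+\sum_{k>i}Z_k$, which is the first assertion. For the second, $\tau_0=R+S$, and the function $\e z^S=\prod_i(1-x^i)/(1-zx^i)$ has no zeros on $|z|=1$.
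\end{proof}

\subsection{Exchangeable columns}\label{sect notation}

From now on $p$ is prime, and the countdown process has $x=1/p$. For each $n$, let $v_1,\dots,v_{L_n}$ be an exchangeable sequence in $\BF_p^n$, where $L_n=\infty$ is allowed. The two basic cases are an i.i.d.\ sequence, and a fixed list of vectors in random order, such as the columns of a generator matrix of a linear code. Write $A_k$ for the span of $v_1,\dots,v_k$, and
$$
Y_k:=n-\dim A_k,\qquad T_n:=\min\{k:Y_k=0\},\qquad D_n:=\#\{k:Y_k=1\},
$$
with $\min\emptyset=\infty$. For a code, $T_n$ is the number of randomly chosen symbols needed to recover the message. When a path indexed by all of $\BZ$ is wanted, we set $Y_k:=n-k$ for $k<0$ and $Y_k:=Y_{L_n}$ for $k>L_n$.

In Sections \ref{sect easy}--\ref{sect equi}, the vectors $v_1,v_2,\dots$ are i.i.d.\ with law $\mu$ on a finite abelian group $V$, and $A_k$ is the subgroup generated by the first $k$ of them. We write $\mu(f)=\sum_w\mu(w)f(w)$ for a function $f$ on $V$. For $0<\eps\le1/2$, we call $\mu$ \emph{$\eps$-balanced} if
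$$
\mu(H)\le1-\eps\quad\text{for every proper subgroup } H \text{ of } V.
$$
This property passes to the image of $\mu$ in any quotient of $V$.

\section{Three easy bounds}\label{sect easy}

\begin{lemma}\label{lem survive}
Let $\mu$ be $\eps$-balanced, let $\cH$ be a nonrandom set of nontrivial characters of $V$, and let $\cH_k$ consist of the members of $\cH$ that are trivial on $A_k$. Then
$$
\p\big(|\cH_k|\le M,\ \cH_{k+s}\ne\emptyset\big)\le M(1-\eps)^s .
$$
\end{lemma}

\begin{proof}
Given $v_1,\dots,v_k$, each member of $\cH_k$ is trivial on the next $s$ vectors with probability at most $(1-\eps)^s$.
\end{proof}

When $V$ is a vector space over $\BF_p$, we use this with nonzero linear functionals in place of nontrivial characters.

\begin{lemma}\label{lem light}
Let $V$ be a vector space over $\BF_p$, let $\mu$ be arbitrary, and let $0<\delta\le1/p$. The probability that $\dim V/A_N\le k$, and that $A_N$ lies in a hyperplane $H$ with $\mu(H)\le1/p-\delta$, is at most $p^k(1-p\delta)^N$.
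\end{lemma}

\begin{proof}
The event is empty unless $\dim V\le N+k$. In that case there are at most $p^{N+k}$ hyperplanes, and each one in question contains $A_N$ with probability at most $(1/p-\delta)^N$.
\end{proof}

The third bound, in the spirit of the Hewitt--Savage law, says that a symmetric event does not notice a change in the law of a few samples.

\begin{lemma}\label{lem swap}
Let $\nu$ be a probability measure with $\nu\le C\mu$. Under $\p'$, let $v_1,\dots,v_n$ be independent, the first $n-j$ with law $\mu$ and the last $j$ with law $\nu$. For every event $E$ that is a symmetric function of $v_1,\dots,v_n$,
$$
|\p'(E)-\p(E)|\le (C^jj^2/n)^{1/2}.
$$
\end{lemma}

\begin{proof}
Let $\rho=d\nu/d\mu$, and let $U$ be the average of $\prod_{i\in J}\rho(v_i)$ over all $j$-subsets $J$ of $\{1,\dots,n\}$. Then $\e U=1$ and, by symmetry, $\p'(E)=\e[U1_E]$. Since $\mu(\rho^2)\le C$, for independent uniform $j$-subsets $J,J'$ we have $\e U^2\le\e\, C^{|J\cap J'|}\le1+C^jj^2/n$. Now apply Cauchy--Schwarz to $\e[(U-1)1_E]$.
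\end{proof}

\section{A lemma on reweighted measures}\label{sect technical}

A balanced measure can become very unbalanced after conditioning on a set of small mass. The next lemma says that, if the set is chosen before the sample, the offending functionals do not survive to the end of the countdown. It is essential that $\eta$ does not depend on $C$.

\begin{lemma}\label{lem technical}
For each prime $p$ and each $\eps$ there is $\eta\in(0,1/4)$ with the following property. For every $C\ge1$ there is a sequence $\omega_C(n)\to0$ such that, whenever $\mu$ is $\eps$-balanced on $\BF_p^n$ and $\nu\le C\mu$ is a probability measure, the following event has probability at most $\omega_C(n)$:
\begin{quote}
$v_1,\dots,v_n$ is a basis, and some nonzero functional $c$ that vanishes on $A_{n-2}$ has $\nu(c\ne0)\le\eta$.
\end{quote}
\end{lemma}

\begin{proof}
Choose an integer $\ell\ge2$ with $p^{1/\ell}\le e^{\eps/4}$. By the entropy bound for Hamming balls, we can choose $\eta$ so that, for every $j$, at most $e^{\eps j/4}$ vectors in $\BF_p^j$ have $2\eta j$ or fewer nonzero coordinates.

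Let $\cH$ be the set of nonzero functionals with $\nu(c\ne0)\le\eta$. For $2\le j\le n$, let
$$
F:=\{Y_{n-j}=j,\ |\cH_{n-j}|>2e^{\eps j/2}\}.
$$
By Lemma \ref{lem survive}, the event in the statement has probability at most
\begin{equation}\label{first split}
\p(F)+2e^{\eps j/2}(1-\eps)^{j-2}\le\p(F)+8e^{-\eps j/2}.
\end{equation}
Since $F$ depends only on the first $n-j$ vectors, $\p(F)=\p'(F)$, with $\p'$ as in Lemma \ref{lem swap}.

On $F$ we have $Y_n\le j$. Suppose that $F$ occurs and $Y_n\le j/\ell$. On the space of functionals vanishing on $A_{n-j}$, evaluation at the last $j$ vectors is a linear map to $\BF_p^j$, whose kernel has $p^{Y_n}\le e^{\eps j/4}$ elements. So at most $e^{\eps j/2}$ of these functionals are nonzero at $2\eta j$ or fewer of the last $j$ vectors. Hence more than half of the members of $\cH_{n-j}$ are nonzero at more than $2\eta j$ of them. Under $\p'$, given the first $n-j$ vectors, each member does this with probability at most $e^{-2\eta^2j}$, by Hoeffding's inequality. Markov's inequality gives
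$$
\p'(F,\ Y_n\le j/\ell)\le2e^{-2\eta^2j}.
$$
The corank $Y_n$ is a symmetric function of the $n$ vectors, so by Lemma \ref{lem swap},
\begin{equation}\label{second split}
\p(F)\le2e^{-2\eta^2j}+\p(j/\ell<Y_n\le j)+(C^jj^2/n)^{1/2}.
\end{equation}

Fix $I\ge1$. The events $\{j/\ell<Y_n\le j\}$, for $j=\ell^{I+1},\dots,\ell^{2I}$, are disjoint, so one of them has probability at most $1/I$. Using that $j$ in \eqref{first split} and \eqref{second split} gives the bound
$$
8e^{-\eps\ell^I/2}+2e^{-2\eta^2\ell^I}+1/I+o(1)
$$
as $n\to\infty$, uniformly in $\mu$ and $\nu$. Since $I$ is arbitrary, the lemma follows.
\end{proof}

\section{Coordinates in a random basis}\label{sect basis}

The given coordinates of a column may be dependent in any way. We show that its coordinates with respect to a basis made of \emph{other columns} behave like conditionally independent, nondegenerate entries.

Fix $m\ge2$ and $\eps$, and put $\Lambda:=\BZ/m\BZ$. Throughout this section $n$ runs over an infinite set of integers, $\mu=\mu_n$ is $\eps$-balanced on $\Lambda^n$, and we assume that
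\begin{equation}\label{standing}
\p(\cB)\ge b>0,\quad\text{where }\ \cB:=\{v_1,\dots,v_n\text{ is a basis of }\Lambda^n\},
\end{equation}
with $b$ fixed. Write $\p^*$ and $\e^*$ for probability and expectation given $\cB$. Under $\p^*$ the vectors $v_1,\dots,v_n$ are still exchangeable. Let $\xi_1,\dots,\xi_n:\Lambda^n\to\Lambda$ be the coordinates in this basis.

\subsection{Predicting one coordinate from others}

Fix the basis, and call the level sets of $(\xi_1,\dots,\xi_k)$ the \emph{$k$-cells}. For $k<i\le n$ and $w$ in the support of $\mu$, let $\lambda_{k,i}(w)$ be the law of $\xi_i$ under $\mu$ conditioned on the $k$-cell of $w$. We view it as a vector in $\mathbb{R}^\Lambda$. The following use of these laws is the familiar pinning argument; see \cite{Mon,RT}.

By symmetry, $e_k(n):=\e^*\mu(\|\lambda_{k,i}\|_2^2)\in[0,1]$ does not depend on $i>k$. Under $\mu$, the laws $\lambda_{k,i}$ form a martingale in $k$, so
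$$
\e^*\mu\big(\|\lambda_{j,i}-\lambda_{k,i}\|_2^2\big)=e_j(n)-e_k(n)\qquad(k\le j<i).
$$
Pass to a subsequence along which $e_k(n)\to e_k$ for every $k$. Then $e_k$ increases to a limit $e_\infty$. By Cauchy--Schwarz, for fixed $k\le j$ and any choice of $i>j$,
\begin{equation}\label{pinning}
\limsup_n\ \e^*\mu\big(\dtv(\lambda_{j,i},\lambda_{k,i})\big)\le\zeta_k:=\sqrt{m(e_\infty-e_k)},
\end{equation}
and $\zeta_k\to0$.

Let $\eta$ be the least of the constants from Lemma \ref{lem technical} for the primes dividing $m$, and put $\theta:=\eta/4$. For a prime $p\mid m$, let $\alpha_{k,i}(w)$ be the largest mass that $\lambda_{k,i}(w)$ gives to a residue class mod $p$, and put
$$
f_{k,i}(w):=\max\big(0,\ \alpha_{k,i}(w)-1+\theta\big)\in[0,1].
$$
So $f_{k,i}$ is positive on just those $k$-cells where $\xi_i$ mod $p$ can be predicted with error less than $\theta$. Pass to a further subsequence, along which
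$$
s_k(p):=\lim_n\e^*\mu(f_{k,n})
$$
exists for all $k$ and all $p\mid m$. For the rest of the section, limits in $n$ are along this subsequence.

\begin{observation}\label{obs stable}
The function $f_{j,n}$ is determined by $v_{j+1},\dots,v_n$, and is symmetric in $v_{j+1},\dots,v_{n-1}$. Indeed, if $B=\langle v_{j+1},\dots,v_n\rangle$ and $B'=\langle v_{j+1},\dots,v_{n-1},pv_n\rangle$, then
$$
\alpha_{j,n}(w)=\max_{0\le z<p}\frac{\mu(w+zv_n+B')}{\mu(w+B)}.
$$
\end{observation}

By \eqref{pinning}, $f_{k,n}$ is close to $f_{j,n}$ when $k$ is large, however much larger $j$ is. Thus the set where prediction succeeds is almost independent of $v_1,\dots,v_j$, and this lets us apply Lemma \ref{lem technical}.

\begin{proposition}\label{prop noise}
For each prime $p\mid m$, we have $s_k(p)\to0$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Write $f_k=f_{k,n}$ and $s_k=s_k(p)$. Since $|f_j-f_k|\le\dtv(\lambda_{j,n},\lambda_{k,n})$, the sequence $s_k$ is Cauchy by \eqref{pinning}. Suppose its limit is $4\beta>0$. Fix $k$ so large that $\zeta_k<\theta\beta^2/2$, and $s_j>2\beta$ for all $j\ge k$. Let $j\ge k+2$, and call the basis \emph{good} if
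$$
\mu(f_j)\ge\beta\quad\text{and}\quad\mu(|f_j-f_k|)\le\theta\beta .
$$
For large $n$, the first condition has $\p^*$-probability at least $\beta$, since $\mu(f_j)\le1$. The second fails with probability at most $\beta/2$, by Markov's inequality. So $\p^*(\text{good})\ge\beta/2$.

\smallskip
\emph{Step 1: three coordinates with the same predictions.} For $i>k$, define a table $\sigma_i:\Lambda^k\to\BF_p\cup\{*\}$ as follows. Put $\sigma_i(z)=y$ if the $k$-cell labelled $z$ has positive mass and, given this cell, $\xi_i\equiv y$ mod $p$ with probability greater than $1-\theta$. If there is no such $y$, put $\sigma_i(z)=*$. There are $M:=(p+1)^{m^k}$ possible tables, a number that does not depend on $j$.

Group the $h:=j-k+1$ indices $k+1,\dots,j,n$ into classes according to their tables, and let $N$ be the size of the class of $n$. At most $\beta h/4$ indices lie in classes of size less than $\beta h/(4M)$. By exchangeability, $\p^*(N<\beta h/(4M))\le\beta/4$. Hence, with probability at least $\beta/4$, the basis is good and $N\ge\beta h/(4M)$. This event and the value of $N$ are invariant under permutations of $v_{k+1},\dots,v_j$. Given them, both $k+1$ and $k+2$ are in the class of $n$ with probability $(N-1)(N-2)/((h-1)(h-2))$. So if $j$ is large enough that $\beta h\ge16M$, then for large $n$
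\begin{equation}\label{three tables}
\p^*\big(\text{good},\ \sigma_{k+1}=\sigma_{k+2}=\sigma_n\big)\ge\frac\beta4\Big(\frac{\beta}{8M}\Big)^2 .
\end{equation}

\smallskip
\emph{Step 2: a functional that nearly vanishes.} On the event in \eqref{three tables}, put
$$
c:=\xi_{k+1}-\xi_{k+2}\bmod p,\qquad \nu(w):=\frac{f_j(w)\mu(w)}{\mu(f_j)}\le\frac{\mu(w)}\beta .
$$
The function $f_k$ is constant on each $k$-cell, and is zero on the cells where $\sigma_n=*$. On every other cell $\xi_{k+1}$ and $\xi_{k+2}$ have the same prediction, so $c\ne0$ has conditional probability at most $2\theta$. Therefore
$$
\mu(f_j1_{c\ne0})\le2\theta\mu(f_k)+\theta\beta\le2\theta\mu(f_j)+2\theta^2\beta+\theta\beta\le4\theta\mu(f_j),
$$
that is, $\nu(c\ne0)\le\eta$.

\smallskip
\emph{Step 3: such a functional is unlikely.} Return to $\p$, and condition on $v_{j+1},\dots,v_n$. We need only consider values which extend to a basis and have $\mu(f_j)\ge\beta$. Then
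$$
\Lambda^n/\big(p\Lambda^n+\langle v_{j+1},\dots,v_n\rangle\big)\cong\BF_p^j ,
$$
and by Observation \ref{obs stable} the images $\bar\mu$ and $\bar\nu$ of $\mu$ and $\nu$ in this space are no longer random. Here $\bar\mu$ is $\eps$-balanced, $\bar\nu\le\bar\mu/\beta$, and the images of $v_1,\dots,v_j$ are i.i.d.\ with law $\bar\mu$. If $\cB$ and the event in \eqref{three tables} occur, these images form a basis, and $c$ is a nonzero functional on this space, with $\bar\nu(c\neq 0)\le\eta$, which vanishes on all of them except numbers $k+1$ and $k+2$. By Lemma \ref{lem technical} and \eqref{standing},
$$
b\cdot\frac\beta4\Big(\frac{\beta}{8M}\Big)^2\le\omega_{1/\beta}(j).
$$
The left side does not depend on $j$, and the right side tends to zero. This is a contradiction.
\end{proof}

\subsection{Biased characters do not survive}

\begin{proposition}\label{prop basis}
Fix $r\ge1$ and $\delta>0$. The $\p^*$-probability that some nontrivial character $\chi$ of $\Lambda^n$ is trivial on $A_{n-r}$ and has $|\mu(\chi)|\ge\delta$ tends to zero along the subsequence.
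\end{proposition}

\begin{proof}
Call a law $\lambda$ on $\Lambda$ \emph{spread} if, for every prime $p\mid m$, each residue class mod $p$ has mass at most $1-\theta/2$. If $|\lambda(\psi)|=1$ for a nontrivial character $\psi$ of $\Lambda$, then $\lambda$ lives on a coset of a proper subgroup, and so is not spread. By compactness there is $\kappa\in(0,1)$ with $|\lambda(\psi)|\le\kappa$ for all spread $\lambda$ and nontrivial $\psi$.

For a character $\chi$ of $\Lambda^n$, let $\operatorname{wt}\chi$ be the number of $i\le n$ with $\chi(v_i)\ne1$. Fix $j\ge r$. For a set $J$ of $j$ indices, put
$$
\Delta_J:=\max\big\{|\mu(\chi)|-\kappa^{\operatorname{wt}\chi}:\ \chi(v_i)=1\text{ for all }i\notin J\big\}.
$$
The trivial character shows that $\Delta_J\ge0$. The law of $\Delta_J$ does not depend on $J$, and we claim that $\e^*\Delta_J\to0$.

To see this, take $J=\{k+1,\dots,k+j\}$. Let $d(w)$ be the total variation distance between the law of $(\xi_i)_{i\in J}$ given the $k$-cell of $w$, and the product of its marginals $\lambda_{k,i}(w)$. Coupling one coordinate at a time gives
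$$
\mu(d)\le\sum_{i\in J}\mu\big(\dtv(\lambda_{i-1,i},\lambda_{k,i})\big).
$$
Each character in the definition of $\Delta_J$ factors as $\chi(w)=\prod_{i\in J}\chi(v_i)^{\xi_i(w)}$. Under a product of spread laws its mean has modulus at most $\kappa^{\operatorname{wt}\chi}$. Averaging over the $k$-cells,
$$
\Delta_J\le2\mu(d)+\sum_{i\in J}\mu(\lambda_{k,i}\text{ is not spread}).
$$
If $\lambda_{k,i}(w)$ is not spread, then $f_{k,i}(w)>\theta/2$ for some $p\mid m$. So by \eqref{pinning} and symmetry,
$$
\limsup_n\e^*\Delta_J\le2j\zeta_k+\frac{2j}\theta\sum_{p\mid m}s_k(p).
$$
The left side does not depend on $k$, so Proposition \ref{prop noise} proves the claim.

Now let $\cH$ be the set of nontrivial characters with $|\mu(\chi)|\ge\delta$, choose an integer $\ell$ with $\kappa^\ell<\delta/2$, and let $J$ consist of the last $j$ indices. If $\Delta_J<\delta/2$, every member of $\cH_{n-j}$ has weight less than $\ell$, so $|\cH_{n-j}|\le(mj)^\ell$. By Lemma \ref{lem survive} and \eqref{standing},
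$$
\limsup_n\p^*(\cH_{n-r}\ne\emptyset)\le b^{-1}(mj)^\ell(1-\eps)^{j-r}.
$$
Let $j\to\infty$.
\end{proof}

\section{Equidistribution modulo the span}\label{sect equi}

\begin{theorem}\label{thm equi}
Fix $\eps\in(0,1/2]$, $\delta>0$ and an integer $K\ge2$. There is a sequence $\omega(N)\to0$ such that, for every finite abelian group $V$ and every $\eps$-balanced $\mu$ on $V$, the subgroup $A_N$ generated by $N$ independent samples from $\mu$ satisfies
$$
\p\big(|V/A_N|\le K,\ \ \dtv(\mu\bmod A_N,\ \mathrm{uniform})>\delta\big)\le\omega(N).
$$
\end{theorem}

\begin{proof}
Suppose instead that, for infinitely many $N$, there are $V$ and $\mu$ for which the event has probability at least $c>0$. Put $m:=K!$. On the event, $mV\subset A_N$, so we may replace $V$ by $V/mV$ and assume that $mV=0$. By Cauchy--Schwarz and Parseval, on the event there is a nontrivial character $\chi$ of $V$, trivial on $A_N$, with $|\mu(\chi)|\ge\delta/\sqrt K$.

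Put $r:=\lceil\log_2K\rceil$ and $n:=N+r$. A new sample enlarges a proper subgroup with probability at least $\eps$, and then at least halves its index. So with probability at least $c\eps^r$, such a $\chi$ exists and $A_n=V$. In particular there is a surjection $\pi:\Lambda^n\to V$.

Let $v_i'$ be independent uniformly chosen preimages of the $v_i$, and let $\mu'$ be their common law. Then $\mu'$ is $\eps$-balanced. Indeed, a proper subgroup $H$ of $\Lambda^n$ either has $\pi(H)\ne V$, or contains at most half of each fiber of $\pi$.

Given $v_1,\dots,v_n$ which generate $V$, the probability $\rho$ that $v_1',\dots,v_n'$ generate $\Lambda^n$ does not depend on the $v_i$. This is Gasch\"utz's lemma \cite{Gas}: the number of lifts lying in a subgroup $H$ is $|H\cap\ker\pi|^n$ if $\pi(H)=V$ and zero otherwise, and one applies M\"obius inversion over subgroups. Taking the $v_i$ uniform shows that $\rho$ is at least the probability that a uniform $n$ by $n$ matrix over $\Lambda$ is invertible. Hence $\rho\ge\rho_m:=\prod_{p\mid m}\prod_{i\ge1}(1-p^{-i})>0$.

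So with probability at least $b:=c\eps^r\rho_m$, the vectors $v_1',\dots,v_n'$ form a basis, and there is a nontrivial character $\chi\circ\pi$, trivial on the first $n-r$ of them, with $|\mu'(\chi\circ\pi)|\ge\delta/\sqrt K$. This contradicts Proposition \ref{prop basis}.
\end{proof}

\begin{example}\label{ex lazy}
It matters that $N$ is not random. Let $\mu$ on $\BF_p^n$ be the equal mixture of the uniform law and the point mass at zero. It is $1/4$-balanced, and its image in every nontrivial quotient is at distance at least $1/4$ from uniform. The corank does pass through $1$, but at a time which is spread over a window of order $\sqrt n$ around $2n$. By Chebyshev's inequality, $\p(Y_N=1)$ is at least of order $n^{-1/2}$ for some $N$ in this window. So in general $\omega(N)$ cannot be $o(N^{-1/2})$.
\end{example}

\begin{question}
Does Theorem \ref{thm equi} hold with $\omega(N)=O(N^{-1/2})$?
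\end{question}

A first consequence is that no balanced law makes the hitting time more predictable than the uniform law does.

\begin{corollary}\label{cor atom}
Fix $p$ and $\eps$. For i.i.d.\ columns with $\eps$-balanced laws on $\BF_p^n$,
$$
\limsup_{n\to\infty}\ \max_t\p(T_n=t)\le g .
$$
\end{corollary}

\begin{proof}
Fix $j$. If $T_n=t$, then $t\ge n$ and $Y_{t-j}\le j$. Apply Theorem \ref{thm equi} with $N=t-j$, $K=p^j$ and $\delta$ arbitrarily small. Uniform vectors span a space of dimension $k$ after $k+S_k$ steps, in law, so uniformly in $t$,
$$
\p(T_n=t)\le\max_{k\le j}\p(S_k=j-k)+o(1).
$$
The terms with $k\le j/2$ are at most $\p(S\ge j/2)$, and the others are at most $\max_s\p(S=s)+\sum_{i>j/2}p^{-i}$. For $x\le1/2$ we have $\max_s\p(S=s)=g$, by \cite[Section 7]{AE}. Let $j\to\infty$.
\end{proof}

\section{Limits of the corank process}\label{sect limits}

We return to exchangeable columns, at first over $\Lambda=\BZ/m\BZ$. Let $v_1,\dots,v_{L_n}$ be exchangeable in $\Lambda^n$, let $a_n$ be integers with $a_n\to\infty$ and $L_n-a_n\to\infty$, and put
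$$
G_t:=\Lambda^n/A_{a_n+t}.
$$
As in \cite{KK,Maples,NW}, we aim to show that the next column is nearly uniform in $G_t$.

We first reduce to a mixture of i.i.d.\ sequences, by the usual comparison of sampling with and without replacement \cite{DF}. Choose $j_n\to\infty$ with $j_n\le a_n$ and $j_n^3\le L_n-a_n$. Condition on the first $a_n-j_n$ vectors, and on the multiset formed by the next $j_n^3$. Put $V:=G_{-j_n}$, and let $\mu$ be the empirical law of the image of this multiset in $V$. The images of the next $2j_n$ vectors can be coupled to agree with independent samples from $\mu$, except with probability at most $2/j_n$. This gives the following.

\begin{observation}\label{obs mixture}
At the cost of changing the joint law of any fixed finite set of the groups $G_t$ by $o(1)$ in total variation, we may assume that $G_t$ is the quotient of a random group $V$ by $j_n+t$ samples, which given $(V,\mu)$ are i.i.d.\ with law $\mu$.
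\end{observation}

We work in this model when convenient, and write $\bar\mu_t$ for the image of $\mu$ in $G_t$. Given the past at time $t$, which includes $(V,\mu)$, the later samples have i.i.d.\ images in $G_t$ with law $\bar\mu_t$.

\begin{proposition}\label{prop local}
Suppose that, for some $C,\gamma>0$, one of the following holds.
\begin{enumerate}
\item[(A)] $\limsup_n\p(G_s\ne0)\le Ce^{-\gamma s}$ for all $s\ge0$.
\item[(B)] $m=p$ is prime, $\lim_{s\to\infty}\limsup_n\p(G_s\ne0)=0$, and $\limsup_n\p(D_n>s)\le Ce^{-\gamma s}$ for all $s\ge0$.
\end{enumerate}
Then for every fixed $t\in\BZ$, the orders $|G_t|$ are tight as $n\to\infty$, and $\dtv(\bar\mu_t,\mathrm{uniform})\to0$ in probability.
\end{proposition}

\begin{proof}
Tightness holds because $G_{t+s}=0$ implies $|G_t|\le m^s$. Choose $\eps\in(0,1/2]$ with $1-\eps>e^{-\gamma}$, and let $U_t$ be the event that $\bar\mu_t$ is not $\eps$-balanced. We claim that $\p(U_t)\to0$ for every $t$.

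In case (A), we have $\p(G_{t+s}\ne0)\ge(1-\eps)^s\,\p(U_t)$. Let $n\to\infty$ and then $s\to\infty$.

In case (B), fix $s\ge M\ge1$, and let $u_1,u_2,\dots$ be the images in $G_t$ of the later samples. Let $E$ be the event that $u_1,\dots,u_M$ span $G_t$, while $u_{M+1},\dots,u_{M+s}$ do not. By conditional independence,
$$
\p(E)\ge(1-\eps)^s\,\p(U_t,\ G_{t+M}=0).
$$
On $E$ there is a set $J\subset\{1,\dots,M+s\}$, with $|J|<M$, whose vectors span a hyperplane containing $u_{M+1},\dots,u_{M+s}$. To find it, choose among those $s$ vectors a basis of their span, and extend it using $u_1,\dots,u_M$. Reorder the samples so that $J$ comes first, followed by the rest of $\{M+1,\dots,M+s\}$. For the reordered sequence, the quotient has dimension one after $M$ steps and also after $s$ steps. There are at most $(M+s)^M$ choices for $J$, so by exchangeability
$$
\p(E)\le(M+s)^M\,\p(\dim G_{t+M}=\dim G_{t+s}=1).
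$$
The last probability is at most $\p(D_n>s-M)+o(1)$. Letting $n\to\infty$ and then $s\to\infty$ gives $\p(U_t,\ G_{t+M}=0)\to0$. Since $M$ is arbitrary, the claim follows.

Finally, condition on the past at time $t-j$, and apply Theorem \ref{thm equi} to the group $G_{t-j}$ and the measure $\bar\mu_{t-j}$, with $N=j$. This gives
$$
\p\big(\dtv(\bar\mu_t,\mathrm{uniform})>\delta\big)\le\p(|G_t|>K)+\p(U_{t-j})+\omega(j).
$$
Let $n$, then $j$, then $K$ tend to infinity.
\end{proof}

\begin{theorem}\label{thm rigidity}
Fix a prime $p$. For each $n$, let $v_1,\dots,v_{L_n}$ be exchangeable in $\BF_p^n$. Suppose that, for some integers $a_n$ with $L_n-a_n\to\infty$, the variables $T_n-a_n$ converge in distribution to an integer valued random variable $T$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] There are $C,\gamma>0$ with $\limsup_n\p(D_n>s)\le Ce^{-\gamma s}$ for all $s\ge0$.
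\item[(ii)] There is an integer valued $R$, independent of the countdown process $\bX$ with $x=1/p$, such that
$$
(Y_{a_n+t})_{t\in\BZ}\ \longrightarrow\ (X_{t-R})_{t\in\BZ}
$$
in finite dimensional distributions.
\end{enumerate}
Both hold if $\e\, e^{\gamma T}<\infty$ for some $\gamma>0$. Both also hold if the columns are i.i.d.\ and $\eps$-balanced, with $\eps$ fixed. When they hold, $T$ has the law of $S+R$.
\end{theorem}

\begin{proof}
Since $T_n\ge n$, we have $a_n\to\infty$. Take $m=p$, so that $Y_{a_n+t}=\dim G_t$ and $\p(G_t=0)\to\p(T\le t)$. Condition (i) gives hypothesis (B) of Proposition \ref{prop local}, and $\e\, e^{\gamma T}<\infty$ gives hypothesis (A). In either case the coranks are tight, and $\bar\mu_t(0)-p^{-\dim G_t}\to0$ in probability. Now $\bar\mu_t(0)$ is the conditional probability, given the past, that the corank does not drop at the next step. So every subsequential limit $(W_t)$ of the finite dimensional distributions is a Markov chain with transition probabilities \eqref{transition}. It has $\p(W_t=0)=\p(T\le t)$, so almost surely it is not identically zero, and its hitting time of zero has the law of $T$. By Proposition \ref{prop entrance} it has the form in (ii), and the law of $R$ does not depend on the subsequence. This proves (ii).

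Conversely, (ii) implies that $T$ has the law of $S+R$, and that $D_n$ converges in distribution to $1+Z_1$, which gives (i). For i.i.d.\ $\eps$-balanced columns, (i) holds because $\p(D_n>s)\le(1-\eps)^s$.
\end{proof}

\begin{example}
The shift can be random even for i.i.d.\ columns. If each column is zero with probability $\lambda/n$ and otherwise uniform, then with $a_n=n$ the shift $R$ is Poisson with mean $\lambda$.
\end{example}

\begin{example}
The field must be prime. If $q=p^e$ with $e>1$, columns that are uniform on $\BF_p^n\subset\BF_q^n$ give each hyperplane mass at most $1/p$. Their corank over $\BF_q$ follows the countdown process with $x=1/p$, not $x=1/q$.
\end{example}

\begin{question}
In Theorem \ref{thm rigidity}, does the convergence of $T_n-a_n$ already imply {\rm(i)}?
\end{question}

\section{Limits with no shift, and cokernels}\label{sect cokernel}

Now let the columns lie in $\BZ_p^n$, where $\BZ_p$ is the ring of $p$-adic integers, and define $Y_k$ and $T_n$ from their reductions mod $p$. For $u\ge0$, the Cohen--Lenstra law on finite abelian $p$-groups is
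$$
P_u(B):=\frac1{|B|^u\,|\mathrm{Aut}(B)|}\prod_{i>u}(1-p^{-i}).
$$
We use the fact that the cokernel of a Haar random $k$ by $k+u$ matrix over $\BZ_p$ is isomorphic to $B$ with probability tending to $P_u(B)$ as $k\to\infty$; see \cite{FW,Wood}. Write $I_k:=\{Y_{n-k}=k\}$ for the event that the first $n-k$ columns are linearly independent mod $p$.

\begin{theorem}\label{thm criterion}
Fix a prime $p$. For each $n$, let $v_1,\dots,v_{L_n}$ be exchangeable in $\BZ_p^n$, with $L_n-n\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\p\big(\det(v_1,\dots,v_n)\not\equiv0\bmod p\big)\to g=\prod_{i\ge1}(1-p^{-i})$.
\item[(b)] There are $C,\gamma>0$ with $\limsup_n\p(T_n>n+s)\le Ce^{-\gamma s}$ for all $s\ge0$, and
\begin{equation}\label{nearly independent}
\lim_{k\to\infty}\liminf_{n\to\infty}\p(I_k)=1 .
\end{equation}
\item[(c)] $\dtv\big((Y_{n+t})_{t\in\BZ},\ \bX\big)\to0$, where $x=1/p$.
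\item[(d)] For every $u\ge0$ and every finite abelian $p$-group $B$, the cokernel of the matrix with columns $v_1,\dots,v_{n+u}$ is isomorphic to $B$ with probability tending to $P_u(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (c) and (d) contains (a), since $\p(X_0=0)=P_0(0)=g$. For the other implications we use Observation \ref{obs mixture}, with $a_n=n$.

\smallskip
\emph{{\rm(a)} implies {\rm(b)}.} Take $m=p$. Then $\dim G_{-k}\ge k$, with equality exactly on $I_k$, and $I_{k-1}\subset I_k$. On $I_k$, with $k\ge1$, put $d_H:=\bar\mu_{-k}(H)-1/p$ for each hyperplane $H$ of $G_{-k}$. There are $(p^k-1)/(p-1)$ hyperplanes, and each nonzero vector lies in $(p^{k-1}-1)/(p-1)$ of them, so
$$
\sum_Hd_H=p^{k-1}\big(\bar\mu_{-k}(0)-p^{-k}\big).
$$
Since $\e[1_{I_k}\bar\mu_{-k}(0)]=\p(I_k)-\p(I_{k-1})$, this gives
\begin{equation}\label{hyperplane sum}
\e\Big[1_{I_k}\sum_Hd_H\Big]=p^{k-1}\Big((1-p^{-k})\,\p(I_k)-\p(I_{k-1})\Big).
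\end{equation}
By Lemma \ref{lem light}, with $N=j_n-k$, the negative $d_H$ contribute $o(1)$ to the left side.

Take any subsequence along which all the limits $b_k:=\lim_n\p(I_k)$ exist. By \eqref{hyperplane sum}, $b_{k-1}\le(1-p^{-k})b_k$, so $g_kb_k$ is nondecreasing in $k$. It starts at $b_0=g$, by (a), and its limit is at most $g$. Hence $b_k=g/g_k$. Thus $\p(I_k)\to g/g_k$ along the whole sequence, which proves \eqref{nearly independent}. It also shows that \eqref{hyperplane sum} tends to zero, and so $\e[1_{I_k}\sum_H|d_H|]\to0$. A union bound over the hyperplanes now gives
$$
\limsup_n\p(I_k,\ G_s\ne0)\le p^k\,p^{-(k+s)}=p^{-s}.
$$
Letting $k\to\infty$ completes the proof of (b).

\smallskip
\emph{{\rm(b)} implies {\rm(c)} and {\rm(d)}.} Take $m=p^e$. Vectors generate $\Lambda^n$ exactly when they span mod $p$, so hypothesis (A) of Proposition \ref{prop local} holds. On $I_k$ we have $G_{-k}\cong\Lambda^k$. So for fixed $k$ and $u$, outside an event of probability $\p(I_k^c)+o(1)$, the images of the next $k+u$ columns can be coupled to agree with independent uniform elements of $\Lambda^k$.

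For (c), take $e=1$ and $u=k$. Uniform columns produce the countdown process with the delays above height $k$ set to zero. On $I_k$ we have $Y_{n+t}=-t$ for all $t\le-k$, and both paths stay at zero once they reach it. So the distance in (c) is at most
$$
\p(I_k^c)+\sum_{i>k}p^{-i}+\p(S>k)+o(1).
$$
Let $n\to\infty$ and then $k\to\infty$.

For (d), choose $e$ with $p^{e-1}B=0$. A finitely generated $\BZ_p$-module is isomorphic to $B$ if and only if its reduction mod $p^e$ is. So the probability in (d) is within $\p(I_k^c)+o(1)$ of the corresponding probability for a Haar random $k$ by $k+u$ matrix. Again let $n\to\infty$ and then $k\to\infty$.
\end{proof}

For balanced laws, only one crude condition is left to check.

\begin{corollary}\label{cor balanced}
Fix $p$ and $\eps$. Let the columns be i.i.d.\ in $\BZ_p^n$, with a law whose reduction $\mu$ mod $p$ is $\eps$-balanced. Then {\rm(a)--(d)} hold if and only if \eqref{nearly independent} holds. In particular they hold if, for some fixed summable sequence $(c_d)$, every subspace of codimension $d$ has mass at most $c_d$.
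\end{corollary}

\begin{proof}
Condition \eqref{nearly independent} is part of (b). Conversely, Theorem \ref{thm equi}, with $N=n-k$ and $K=p^k$, gives $\p(I_0)=g_k\,\p(I_k)+o(1)$, so \eqref{nearly independent} implies (a). For the last assertion, $\p(I_k^c)\le\sum_{d>k}c_d$.
\end{proof}

\begin{example}
Suppose that the columns are i.i.d.\ and that, mod $p$, each entry takes no value with probability above $1-\eps$, \emph{given the entries above it}. Such a column is a Santha--Vazirani source \cite{SV}; the class includes independent balanced entries, and Ising models of bounded degree at any fixed temperature. A subspace of codimension $d$ is defined by $d$ equations whose last variables are distinct, so, as in Odlyzko's lemma \cite{Odl}, its mass is at most $(1-\eps)^d$. Hence (a)--(d) hold.
\end{example}

\begin{example}\label{ex moment}
The moments of the cokernel need not be bounded. Let $W\subset\BF_2^n$ be a subspace of dimension $\lceil0.55n\rceil$. Let the columns be i.i.d., with entries in $\{0,1\}$, each uniform on $W$ or uniform on $\BF_2^n$ according to a fair coin. This law is $1/4$-balanced. With probability tending to one, at most $0.52n$ of the first $n-k$ columns are of the first kind, and these are linearly independent. Adding the others afterwards shows that $\p(I_k^c)\le2^{-k}+o(1)$. So (a)--(d) hold. However, each functional vanishing on $W$ vanishes on a column with probability at least $3/4$. The expected number of surjections from the cokernel of the square matrix onto $\BZ/2\BZ$ is therefore at least $(2^{\lfloor0.45n\rfloor}-1)(3/4)^n$, and $2^{0.45}\cdot3/4>1.02$.
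\end{example}

\begin{example}
Exchangeability cannot be replaced by independence. Let the columns be independent and Haar distributed, except that $v_n$ is replaced by zero with probability $1/2$. Every column is $1/4$-balanced mod $p$, and (b) holds, but the probability in (a) tends to $g/2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Alek} A.~N. Alekseychuk, Non-asymptotic bounds for probabilities of the rank of a random matrix over a finite field. \emph{Discrete Math. Appl.} 17 (2007).

\bibitem{AE} R. Arratia and M. Earnest, A countdown process, with application to the rank of random matrices over $\BF_q(n)$. arXiv:1605.04352.

\bibitem{CRR} L.~S. Charlap, H.~D. Rees and D.~P. Robbins, The asymptotic probability that a random biased matrix is invertible. \emph{Discrete Math.} 82 (1990), 153--163.

\bibitem{DF} P. Diaconis and D. Freedman, Finite exchangeable sequences. \emph{Ann. Probab.} 8 (1980), 745--764.

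\bibitem{FW} E. Friedman and L.~C. Washington, On the distribution of divisor class groups of curves over a finite field. In \emph{Th\'eorie des nombres (Qu\'ebec, 1987)}, de Gruyter, 1989, 227--239.

\bibitem{FG} J. Fulman and L. Goldstein, Stein's method and the rank distribution of random matrices over finite fields. \emph{Ann. Probab.} 43 (2015), 1274--1314.

\bibitem{Gas} W. Gasch\"utz, Zu einem von B.~H. und H. Neumann gestellten Problem. \emph{Math. Nachr.} 14 (1955), 249--252.

\bibitem{Gor} E. Gorokhovsky, Time-inhomogeneous random walks on finite groups and cokernels of random integer block matrices. arXiv:2405.11435.

\bibitem{JKLY} H. Jang, N. Kaplan, J. Lee and M. Yu, A mod $p$ determinant criterion for Cohen--Lenstra convergence of random $p$-adic matrices with prescribed zero patterns. arXiv:2606.06993.

\bibitem{KK} J. Kahn and J. Koml\'os, Singularity probabilities for random matrices over finite fields. \emph{Combin. Probab. Comput.} 10 (2001), 137--157.

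\bibitem{Lvov} N. Lvov, A dynamic point of view on universality for random matrices over finite local rings. arXiv:2609.10894.

\bibitem{Maples} K. Maples, Singularity of random matrices over finite fields. arXiv:1012.2372.

\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008), 385--403.

\bibitem{NW} H.~H. Nguyen and M.~M. Wood, Random integral matrices: universality of surjectivity and the cokernel. \emph{Invent. Math.} 228 (2022), 1--76.

\bibitem{Odl} A.~M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.

\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 2012, 373--387.

\bibitem{Raj} I. Rajagopal, Universality for cokernels of partially random integral matrices. arXiv:2607.06952.

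\bibitem{SV} M. Santha and U.~V. Vazirani, Generating quasi-random sequences from semi-random sources. \emph{J. Comput. System Sci.} 33 (1986), 75--87.

\bibitem{Wood} M.~M. Wood, Random integral matrices and the Cohen--Lenstra heuristics. \emph{Amer. J. Math.} 141 (2019), 383--398.

\bibitem{WoodICM} M.~M. Wood, Probability theory for random groups arising in number theory. In \emph{Proceedings of the International Congress of Mathematicians 2022}, EMS Press, 2023.

\end{thebibliography}

\end{document}
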